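# The number of load scenarios in structural optimization with unilateral contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many scenarios are needed to represent a centred Gaussian load with $d$ independent components in the design of a linear–elastic structure with $r$ frictionless unilateral contacts and nonnegative gaps. One weighted scenario set must give the expected extended compliance within relative error $\varepsilon$ for every structure and every design, zero volumes included. Without contact, $d$ scenarios are exact. With contact, we show that $O(r(r+d)\varepsilon^{-2}\log(2r/\varepsilon))$ random scenarios suffice, whatever the number of elements, the conditioning and the lower design bounds.

We then prove that no choice of scenarios and weights improves on this by more than a power of $\log r$, provided that $d\ge4\log_2r$ and $1/r\le\varepsilon\le c_0(\log r)^{-4}$ for an absolute constant $c_0$. In this range the number of scenarios is quadratic in the number of contacts, even for loads with only logarithmically many components. The lower bound already holds for the designs of one plane truss ground structure. For fixed $\varepsilon$ we give further lower bounds, which leave a gap when $d$ is much smaller than $r$.

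## 1 Introduction

The numerical treatment of a random load usually begins by replacing it with a finite list of scenarios. We determine how long this list must be when the structure can touch rigid obstacles.

In the stochastic bilevel model of Christiansen, Patriksson and Wynter (2000), every scenario brings its own lower-level contact problem. Those authors discretize a Gaussian load on a product grid with nine points per component, and set aside the question of how this is best done. Two features of their model make the question delicate. Volumes may vanish, so the compliance is unbounded on the design set. Contact makes the response nonlinear, so matching second moments is no longer enough.

We find that vanishing volumes require no additional scenarios, while contact requires many. A structure with $O(r)$ contacts can store a list of $r^2$ load patterns and respond to them differently from all others. It can therefore recognize a short scenario list, however cleverly that list was chosen.

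Section 2 contains the upper and lower bounds. Section 3 applies them to optimal designs and to a single ground structure. Section 4 shows by example why we restrict the objective and the load.

### 1.1 The contact problem

The design $x$ lies in $\mathcal X:=\{x\in\Re^n\mid 1^Tx=V;\ l\le x\le u\}$, where $l\ge0$. The stiffness matrix is $K(x):=\sum_ix_iK_i$, with symmetric positive semi-definite $K_i\in\Re^{m\times m}$. The displacements satisfy $Cy\le g$, where $C$ has at most $r$ rows and $g\ge0$. The load is $F=B\xi$, where $\xi$ is standard Gaussian in $\Re^d$. The objective is the expectation of

$$f(x,\xi):=\sup\{\,2\xi^TB^Ty-y^TK(x)y\mid Cy\le g\,\}.\tag{1}$$

If an equilibrium $y$ exists, with contact forces $\lambda$, this is the extended compliance $F^Ty+g^T\lambda$. Otherwise it is $+\infty$ (Frank and Wolfe, 1956).

Let $\mathcal F(d,r)$ be the set of all functions $f=f(x,\cdot)$ so obtained, for all $m$, $n$, designs and data. Each is convex and nonnegative. Since $y/t$ is feasible whenever $y$ is and $t\ge1$,

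$$f(t\xi)\le t^2f(\xi),\qquad t\ge1.\tag{2}$$

We next review earlier work. Without contact, the expected compliance reduces to a multi-load objective determined by second moments (Alvarez and Carrasco, 2005); Zhang et al. (2017) use sampling to evaluate such objectives. With contact, Evgrafov and Patriksson (2003) study the convergence of discretized problems. General sample-size bounds (Shapiro et al., 2009, Chapter 5) are additive, grow with $n$, and involve constants that deteriorate as $l\to0$.

Sakaue and Oki (2024) and Nguyen and Nguyen (2025) bound the sample complexity of optimal values of linear and quadratic programs. Their bounds multiply the number of parameters by the logarithm of the number of active sets. Here that product is of order $r^2(r+d)$, and it controls only additive errors. Our upper bound saves a factor of about $r$ and is relative. We know of no earlier lower bound for contact problems that exceeds $d$.

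Several ingredients are borrowed. The normalization in Lemma 2.2 adapts that of Litvak et al. (2014) for projections of polytopes. The polytope in Lemma 2.5 is, for radius zero, essentially that of Hrubeš and Talebanfard (2021). Differences of support functions are handled as in Hertrich and Loho (2024). Lemma 2.1 follows the idea of Borell (1974), and the diagonal estimate after (10) is in the spirit of Welch (1974).

## 2 The discretized model

A *scenario set* $\mu$ of size $N$ consists of points $\xi_1,\dots,\xi_N\in\Re^d$ and weights $\rho_\ell>0$. The weights need not sum to one, which only strengthens the lower bounds. Write

$$\mu[f]:=\sum_\ell\rho_\ell f(\xi_\ell),\qquad \Delta[f]:=\mu[f]-E[f].$$

We call $\mu$ *$\varepsilon$-accurate* for a class of functions if

$$(1-\varepsilon)E[f]\le\mu[f]\le(1+\varepsilon)E[f]$$

for every $f$ in the class, infinite values being allowed. Let $N(d,r,\varepsilon)$ be the least size of a set that is $\varepsilon$-accurate for $\mathcal F(d,r)$. If $K$ is replaced by $K+\delta I$, the resulting functions increase to $f$ as $\delta\downarrow0$. By monotone convergence, it therefore suffices to test positive definite $K$.

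For $r=0$ and $\varepsilon<1$, accuracy means $\|\mu[\xi\xi^T]-I\|\le\varepsilon$. Hence $N(d,0,\varepsilon)=d$, and the points $\sqrt d\,e_\ell$ with weights $1/d$ are exact. Our main result, obtained from Propositions 2.3 and 2.6, is that

$$\frac{r(r+d)}{\varepsilon^2\log^{10}r}\ \lesssim\ N(d,r,\varepsilon)\ \lesssim\ \frac{r(r+d)\log r}{\varepsilon^2}\tag{3}$$

whenever

$$r\ge2,\qquad d\ge4\log_2r,\qquad 1/r\le\varepsilon\le c_0(\log r)^{-4}.\tag{4}$$

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $c_0,c_1,\dots$ are positive absolute constants. The Euclidean norm is $|\cdot|$ and its unit ball is $\mathbb B$. Standard probabilistic inequalities are used as in Vershynin (2018). We also use the theorem of John (1948): a compact convex set of dimension $i$ lies between $z_0+T\mathbb B$ and $z_0+iT\mathbb B$, for some point $z_0$ and some injective linear map $T$ on $\Re^i$.

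### 2.1 A sufficient number of scenarios

Let $r\ge1$ and $j:=\min\{r,d\}$. Let $\Phi$ consist of those functions

$$\phi(p)=\max\{\,2p^TAz-|z|^2\mid z\in\Re^r,\ Dz\le g\,\},\qquad p\in\Re^j,$$

with $D\in\Re^{r\times r}$ and $g\ge0$, whose standard Gaussian mean is one. They are convex and satisfy (2).

LEMMA 2.1 (Growth and tails). *Every $\phi\in\Phi$ satisfies*

$$\phi(p)\lesssim1+|p|^2,\qquad|\phi(p)-\phi(p')|\lesssim(1+|p|+|p'|)\,|p-p'|.$$

*For standard Gaussian $p$ and $s\ge0$, the probability that $\phi(p)>4(1+2s)^2$ is at most $e^{-s^2/2}$.*

Proof: The closed convex set $S:=\{\phi\le4\}$ has measure at least $3/4$. It contains $\frac12\mathbb B$, since otherwise it would lie in a half-space of measure less than $0.7$. Now (2) gives the growth bound, and convexity turns this into the Lipschitz bound. Further, $S+s\mathbb B\subseteq(1+2s)S$, on which $\phi\le4(1+2s)^2$ by (2). Gaussian isoperimetry gives the tail bound. □

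The data $A,D,g$ may be arbitrarily ill-conditioned. The next lemma shows that this does not affect the size of $\Phi$.

LEMMA 2.2 (Covering). *Let $R\ge1$ and $0<\delta<1$. Then $\Phi$ can be divided into $\exp(O(r^2\log(2rR/\delta)))$ classes such that two members of a class differ by at most $\delta$ on $R\mathbb B$.*

Proof: Let $|p|\le R$ and let $z$ be the maximizer. Since $tz$ is feasible for $0\le t\le1$, we have $p^TAz\ge|z|^2$, and so $|z|^2\le\phi(p)$. Also, $2Az$ is a subgradient of $\phi$ at $p$. By Lemma 2.1, all these maximizers lie in a set

$$Z:=\{z\mid Dz\le g,\ |z|\le c_1R,\ |Az|\le c_1R\}.$$

Apply John's theorem to $Z$ and substitute $z=z_0+Tw$. Each row of $Dz\le g$ holds for all $w\in\mathbb B$. It can therefore be written as $a_\nu^Tw\le1$ with $|a_\nu|\le1$, a redundant row being represented by $a_\nu=0$. Moreover, $|z_0|$, $\|T\|$, $|Az_0|$ and $\|AT\|$ are $O(R)$. Thus, on $R\mathbb B$,

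$$\phi(p)=\max\{\,q(p,w)\mid a_\nu^Tw\le1\ (\nu=1,\dots,r),\ |w|\le r\,\},$$

where $q$ is a quadratic polynomial with $O(r^2)$ coefficients, each of size $O(R^2)$.

Put two functions in the same class if $w$ has the same dimension for both, and their coefficients and vectors $a_\nu$ lie in the same cell of a grid of mesh $\theta$. If $w$ is feasible for one of them, then $w/(1+\theta r^2)$ is feasible for the other. Their values hence differ by at most $\theta(2rR)^{O(1)}$. Choose $\theta$ so that this equals $\delta$, and count the cells. □

PROPOSITION 2.3 (Sufficient number of scenarios). *Let $r\ge1$ and $0<\varepsilon,\alpha\le1/2$. Draw*

$$N\ge c_2\,\varepsilon^{-2}\big(r(r+d)\log(2r/\varepsilon)+\log(1/\alpha)\big)$$

*independent standard Gaussian scenarios, with weights $1/N$. With probability at least $1-\alpha$, they are $\varepsilon$-accurate for $\mathcal F(d,r)$.*

Proof: Let $K$ be positive definite. Split $K^{1/2}y$ into its components in the row space of $CK^{-1/2}$ and in the orthogonal complement. The first has dimension at most $r$, and the second is unconstrained. Hence

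$$f(\xi)=\xi^TQ\xi+t\,\phi(P\xi),$$

where $Q$ is positive semi-definite, $t\ge0$, $\phi\in\Phi$, and $P\in\Re^{j\times d}$ has orthonormal rows. Both terms are nonnegative, so we may treat them separately.

With probability at least $1-\alpha/2$ we have $\|\mu[\xi\xi^T]-I\|\le\varepsilon$ (Vershynin, 2018, Theorem 4.6.1). This settles the first term.

For the second, let $c_3$ be large and put

$$\delta:=\frac{\varepsilon}{c_3\sqrt r},\qquad R:=2\sqrt r+\frac2\delta,\qquad\Gamma(p):=(|p|-R/2)_+^2.$$

By Gaussian concentration, $\Gamma$ has mean $O(\delta)$ and sub-exponential norm $O(1)$. Also $1+|p|^2\le8\Gamma(p)$ when $|p|>R$.

Choose one function $\phi'$ from each class in Lemma 2.2. Choose also a $\delta$-net, in the Frobenius norm, among the matrices with orthonormal rows; it needs at most $(3\sqrt r/\delta)^{rd}$ members $P'$. By Lemma 2.1, Bernstein's inequality and a union bound, with probability at least $1-\alpha/2$,

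$$|\mu[\phi'(P'\xi)]-1|\le\varepsilon/c_3,\qquad\mu[\Gamma(P'\xi)]\lesssim\varepsilon/c_3$$

for all $\phi'$ and $P'$.

Given $\phi$ and $P$, take their representatives $\phi'$ and $P'$. The Lipschitz bound, the Cauchy–Schwarz inequality and $\|\mu[\xi\xi^T]\|\le2$ give

$$\mu\big[|\phi(P\xi)-\phi(P'\xi)|\big]\lesssim\sqrt r\,\delta.$$

Lemma 2.2 and the growth bound give

$$\mu\big[|\phi(P'\xi)-\phi'(P'\xi)|\big]\lesssim\delta+\mu[\Gamma(P'\xi)].$$

Hence $|\mu[\phi(P\xi)]-1|\lesssim\varepsilon/c_3$, and a large enough $c_3$ completes the proof. □

### 2.2 A necessary number of scenarios

Let $\mathcal H_s$ be the set of support functions $h(\xi)=\max_{p\in P}\xi^Tp$, where $P$ is an affine image of a nonempty polytope described by at most $s$ inequalities and any number of equations. We call $s$ the *size*. Linear functions have size zero, and sizes add under sums. The maximum of $q$ functions has size at most $q$ plus the sum of their sizes (Balas, 1998).

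The lower bounds use only the following property of $\mu$.

ASSUMPTION 2.4 (Accuracy on polytopes). *For every nonnegative $h\in\mathcal H_{r-1}$, it holds that $|\Delta[h^2]|\le\varepsilon E[h^2]$.*

This follows from $\varepsilon$-accuracy for $\mathcal F(d,r)$. Indeed, after eliminating equations we may write $P=\{a+Aw\mid Dw\le b\}$, and then

$$h(\xi)^2=\sup\{\,2\xi^T(ta+Aw)-t^2\mid Dw\le tb,\ t\ge0\,\}.\tag{5}$$

This is (1) with $r$ contacts and zero gaps. For $r\ge3$, taking the absolute value of each coordinate as $h$ shows that $\mu[|\xi|^2]$ lies between $(1-\varepsilon)d$ and $(1+\varepsilon)d$.

For a vector $\zeta$, let $\operatorname{sgn}\zeta$ be its vector of signs, with $\operatorname{sgn}0:=1$. Let $\sigma_i(\zeta)$ be the sum of the $i$ smallest absolute values of its coordinates, and put $\tau:=\sigma_1$.

LEMMA 2.5 (Storing a list of sign patterns). *Let $\emptyset\ne\mathcal V\subseteq\{\pm1\}^{2k}$ and $0\le j<k$. There is a function $h_{\mathcal V}$ on $\Re^{2k}$, of size $3\cdot2^k$, with the following properties.*

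(i) *$h_{\mathcal V}(\zeta)\le\|\zeta\|_1$, with equality if $\operatorname{sgn}\zeta\in\mathcal V$.*

(ii) *If every member of $\mathcal V$ differs from $\operatorname{sgn}\zeta$ in more than $j$ of the first $k$ coordinates or in more than $j$ of the last $k$, then $h_{\mathcal V}(\zeta)\le\|\zeta\|_1-2\sigma_{j+1}(\zeta)$.*

Proof: For $b\in\{\pm1\}^k$, let $\mathcal B(b)$ be the Hamming ball of radius $j$ about $b$. Consider the probability vectors $\pi,\nu$ on $\{\pm1\}^k$ that satisfy

$$\nu(\mathcal B(b))\le\pi\big(\{a\mid(a,b')\in\mathcal V\text{ for some }b'\in\mathcal B(b)\}\big)\qquad\text{for all }b.$$

Let $P$ consist of the corresponding points $(\sum_a\pi_aa,\sum_b\nu_bb)$. It lies in the cube and contains $\mathcal V$, which gives (i).

In case (ii), write $\operatorname{sgn}\zeta=(a,b)$. The constraint for $b$ gives $\pi(\mathcal B(a))+\nu(\mathcal B(b))\le1$. Thus a total mass of at least one lies outside these two balls. Each vertex outside its ball loses at least $2\sigma_{j+1}(\zeta)$ in the scalar product with $\zeta$. □

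We shall test $\mu$ on products of differences of support functions. Given $k$, call a function *$\kappa$-admissible* if it equals $h_1-h_2$, where the $h_i\in\mathcal H_{\kappa2^k}$ are nonnegative and $E[h_i^2]\le(\kappa k)^2$. For $\kappa\ge1$, the sum, difference, maximum and minimum of two such functions are $6\kappa$-admissible, because

$$\max\{h_1-h_2,h_3-h_4\}=\max\{h_1+h_4,h_2+h_3\}-(h_2+h_4).$$

Every function used below is built by a fixed number of these operations from $O(1)$-admissible ones. One absolute constant $\kappa$ therefore serves throughout, and we simply say *admissible*.

Let $k$ be the largest integer with $2\kappa2^k<r$, so that $2^k\gtrsim r$. Since $2hh'=(h+h')^2-h^2-h'^2$, Assumption 2.4 gives

$$|\Delta[\psi_1\psi_2]|\le\beta:=12\kappa^2k^2\varepsilon\qquad\text{for admissible }\psi_1,\psi_2.\tag{6}$$

Let $\zeta$ be a block of $q\in\{k,2k\}$ coordinates of $\xi$. The function $G:=\|\zeta\|_1-\tau(\zeta)$ is the support function of $\{p\mid\|p\|_\infty\le1,\ \|p\|_1\le q-1\}$, and has size $O(k)$. For $q=2k$, Lemma 2.5 with $j=0$ gives

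$$\tau(\zeta)\,1_{\mathcal V}(\operatorname{sgn}\zeta)=\max\{h_{\mathcal V},G\}-G.\tag{7}$$

For $q=k$ and $\mathcal V\subseteq\{\pm1\}^k$, the same identity holds with $\max_{b\in\mathcal V}b^T\zeta$ in place of $h_{\mathcal V}$. In both cases the left-hand side is admissible for every $\mathcal V$.

PROPOSITION 2.6 (Necessary number of scenarios). *Under (4), every scenario set satisfying Assumption 2.4 has size*

$$N\gtrsim r(r+d)\,\varepsilon^{-2}(\log r)^{-10}.$$

Proof: We take $c_0$ small, which forces $r$ and $k$ to be large. We first prove the bound with $r^2$ in place of $r(r+d)$, and then, for $d\ge r$, with $rd$. In both parts we find orthants that contain few scenarios and choose signs that expose them.

*The term $r^2$.* Let $\zeta,\zeta'$ be disjoint blocks of $2k$ coordinates, and number the $J:=4^k$ orthants of each. Let $\mu_{ij}$ be the part of $\mu[\tau(\zeta)\tau(\zeta')]$ contributed by scenarios with $\zeta$ in orthant $i$ and $\zeta'$ in orthant $j$. Its Gaussian counterpart is $e/J^2$, where $e:=(E[\tau])^2$. Since $\tau\ge1/(4k)$ with probability at least $0.6$, we have $e\gtrsim k^{-2}$. By (6) and (7),

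$$\Big|\sum_{i,j}W_is_j(\mu_{ij}-e/J^2)\Big|\lesssim\beta\qquad\text{for all }W,s\in\{0,\pm1\}^J.\tag{8}$$

Let $I$ be the set of orthants $i$ that contain $\zeta$ for at most $2N/J$ scenarios; then $|I|\ge J/2$. Take $W=1_I$ and $s\equiv1$ in (8). Since $\beta/e\lesssim c_0$, we obtain $\sum_{i\in I}\sum_j\mu_{ij}\ge e/4$.

Now let the $s_j$ be independent random signs. For $i\in I$, at most $2N/J$ of the numbers $\mu_{ij}$ are nonzero. The Khintchine and Cauchy–Schwarz inequalities therefore give

$$E_s\Big|\sum_js_j\mu_{ij}\Big|\gtrsim\sqrt{J/N}\,\sum_j\mu_{ij}.$$

Also $E_s|\sum_js_j|\le\sqrt J$. For each $s$, choose the signs $W_i$, $i\in I$, to maximize (8), with $W_i=0$ elsewhere. Averaging over $s$ yields

$$e\sqrt{J/N}\lesssim\beta+e/\sqrt J.$$

Since $J^{-1/2}\lesssim1/r\le\varepsilon$, it follows that $N\gtrsim r^2\varepsilon^{-2}k^{-8}$.

*The term $rd$.* Let $d\ge r$. Write $\xi=(\zeta,\eta)$, with $\zeta\in\Re^k$, $\eta\in\Re^q$ and $q=d-k\ge d/2$. Put

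$$a:=\operatorname{sgn}\zeta,\quad\tau:=\tau(\zeta),\quad\theta:=\frac1{32k^2},\quad\delta:=\frac{\theta\sqrt k}{33},\quad U:=(\tau-\theta\|\zeta\|_1)_+.$$

For $t\ge0$ and $z\in\Re^5$, define

$$\chi(t,z):=\operatorname{sgn}(z_1\cdots z_5)\min\{t,|z_1|,\dots,|z_5|\}=\sum_{s\in\{\pm1\}^5}s_1\cdots s_5\,\big(\min\{t,s_1z_1,\dots,s_5z_5\}\big)_+.$$

For vectors $w=(w_1,\dots,w_5)$ in $\Re^q$, let $\chi_w(\xi):=\chi(U,w_1^T\eta,\dots,w_5^T\eta)$. Call $w$ *short* if all $|w_i|\le\delta$. For $b\in\{\pm1\}^k$, let

$$D_b(w):=\Delta[1_{a=b}\,\chi_w\,\eta]\in\Re^q.$$

*Step 1: each orthant can be given its own test.* We show that

$$\delta\sum_b\sup_{w\text{ short}}|D_b(w)|\lesssim\beta.\tag{9}$$

For each $b$, choose a short $w_b$ and a vector $v_b$ with $|v_b|\le\delta$. It suffices to prove $|\Delta[\psi]|\lesssim\beta$ for $\psi:=\chi_{w_a}(\xi)\,v_a^T\eta$.

Let $M$ be the largest of the $6\cdot2^k$ numbers $|v_b^T\eta|$ and $|w_{b,i}^T\eta|$. It is admissible, and $E[M^4]\lesssim\delta^4k^2\le1$. Put

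$$S:=\max_b(b^T\zeta+v_b^T\eta)-\|\zeta\|_1.$$

Adding $M$ to both terms shows that $S$ is admissible. We have $|S|\le M$. Moreover $S=v_a^T\eta$ when $M\le\tau$, because $b^T\zeta\le\|\zeta\|_1-2\tau$ for $b\ne a$. Define $S_1,\dots,S_5$ in the same way from the vectors $w_{b,i}$.

Then $\tilde\psi:=\chi(U,S_1,\dots,S_5)\,S$ is a product of two admissible functions. It can differ from $\psi$ only if $\theta\|\zeta\|_1<\tau<M$, and both are at most $UM$ in absolute value. Hence

$$|\psi-\tilde\psi|\le2\Gamma,\qquad\Gamma:=M\,(M-\theta\|\zeta\|_1)_+.$$

Since $\Gamma$ is also such a product, (6) gives $|\Delta[\psi]|\le3\beta+4E[\Gamma]$.

If $\Gamma>0$, then $M>3\delta\sqrt k$ or $\|\zeta\|_1<k/11$. These events have probabilities at most $12\cdot2^k\exp(-9k/2)$ and $(k/11)^k/k!$ respectively, and both are $O(4^{-k})$. By the Cauchy–Schwarz inequality, $E[\Gamma]\lesssim2^{-k}\lesssim\varepsilon$. This proves (9).

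*Step 2: scenarios cannot cancel one another.* Let the $w_i$ be independent centred Gaussian vectors with covariance matrix $\delta^2/(4q)$ times the identity. The event $\mathcal G$ that $\delta/4\le|w_i|\le\delta$ for all $i$ fails with probability exponentially small in $q$. With $\omega_s(z):=\operatorname{sgn}(z)1_{|z|>s}$, we have

$$\chi_w(\xi)=\int_0^U\prod_{i=1}^5\omega_s(w_i^T\eta)\,ds.$$

Take two points $\xi,\xi'$ with $\eta,\eta'\ne0$, and let $t$ be the cosine of the angle between $\eta$ and $\eta'$. Put $\gamma:=E_w[\omega_s(w_1^T\eta)\,\omega_{s'}(w_1^T\eta')]$. Given $w_1^T\eta$, the conditional mean of the second factor is an odd nondecreasing function of $t\,w_1^T\eta$, so $t\gamma\ge0$. Also $|\gamma|\le|t|$, since functions of two jointly Gaussian variables are never more strongly correlated than the variables themselves (Gebelein, 1941). Thus $0\le t\gamma^5\le t^6$, and

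$$0\le\eta^T\eta'\,E_w[\chi_w(\xi)\chi_w(\xi')]\le UU'|\eta||\eta'|\,t^6.\tag{10}$$

Let $N_b$ be the number of scenarios with $a=b$, and put $m_b:=\mu[1_{a=b}\,|\eta|\,E_w|\chi_w|]$. By the left inequality in (10), we may expand the square and keep only diagonal terms. With the Cauchy–Schwarz inequality this gives, for $N_b>0$,

$$E_w\big|\mu[1_{a=b}\chi_w\eta]\big|^2\ge m_b^2/N_b.$$

For independent Gaussian $\xi,\xi'$, the cosine $t$ is independent of $\zeta,\zeta',|\eta|,|\eta'|$, and $E[t^6]\le15/q^3$. Since $E[U]\le1$, the right inequality in (10) gives

$$E_w\big|E[1_{a=b}\chi_w\eta]\big|^2\le15\cdot4^{-k}q^{-2}.$$

For every $w$, $|D_b(w)|$ is at most $(\mu+E)[1_{a=b}|\xi|^2]$, and these numbers sum to at most $3d$. The triangle inequality in $L^2(w)$ and (9) now yield

$$\sum_{b:\,N_b>0}\frac{m_b}{\sqrt{N_b}}\lesssim\frac\beta\delta+\frac1q+d\,\Pr(\mathcal G^c)^{1/2}\lesssim\frac\beta\delta,\tag{11}$$

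where we used $1/d\le1/r\le\varepsilon$.

*Step 3: sparsely occupied orthants carry mass.* Let $I:=\{b\mid N_b\le2N/2^k\}$, which contains at least half of the orthants. Fix $w\in\mathcal G$ and a unit vector $v$. By (7),

$$1_I(a)|\chi_w|=\min\{(1_I(a)\tau-\theta\|\zeta\|_1)_+,|w_1^T\eta|,\dots,|w_5^T\eta|\}$$

is admissible, and so is $|v^T\eta|$.

With probability at least $0.3$ we have $a\in I$, $\tau\ge1/(4k)$ and $\|\zeta\|_1\le4k$, and then $U\ge1/(8k)\ge\delta$. Independently, with probability at least $1/2$, we have $|v^T\eta|\ge1/10$ and $|w_i^T\eta|\ge\delta/40$ for all $i$. The product of the two admissible functions therefore has Gaussian mean $\gtrsim\delta$. Since $\beta/\delta\lesssim c_0$, (6) shows that

$$\mu\big[1_I(a)|\chi_w|\,|v^T\eta|\big]\gtrsim\delta.$$

Average over $w$ and over uniformly distributed $v$, for which $E_v|v^T\eta|\le|\eta|/\sqrt q$. This gives $\sum_{b\in I}m_b\gtrsim\delta\sqrt q$. By (11),

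$$\delta\sqrt{2^kq/N}\lesssim\beta/\delta.$$

As $\delta\gtrsim k^{-3/2}$, we conclude that $N\gtrsim rd\,\varepsilon^{-2}k^{-10}$. □

Condition (4) makes $\varepsilon$ decrease slowly with $r$. Nearly quadratic growth persists when $\varepsilon$ is small and fixed. Let $H$ be the binary entropy function.

PROPOSITION 2.7 (Fixed accuracy). *Let $r\ge9$, $0<\varepsilon\le1/144$ and $d\ge c_4\log r$. Under Assumption 2.4,*

$$N\gtrsim\max\big\{\,rd/\log r,\ r^{2-2H(6\sqrt\varepsilon)}\,\big\}.$$

Proof: Select the $\min\{r-2,N\}$ scenarios with the largest values of $\rho_\ell|\xi_\ell|^2$, discarding any at the origin. Let $h$ be the maximum of zero and the corresponding functions $\xi_\ell^T\xi/|\xi_\ell|$. Then $E[h^2]\lesssim\log r$, whereas $\mu[h^2]\ge\min\{1,(r-2)/N\}\,d/2$. For large $c_4$ this gives the first bound.

For the second, let $k$ now be the largest integer with $3\cdot2^k+3\le r$. Put $\theta:=6\sqrt\varepsilon$ and $j:=\lfloor\theta k\rfloor$, and let $\zeta$ be the first $2k$ coordinates. Let $\mathcal V$ be the set of sign patterns of $\zeta$ in the scenarios, and put $h:=\max\{h_{\mathcal V},0\}$. Then $\mu[h^2]=\mu[\|\zeta\|_1^2]$.

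Suppose that $N\le\frac12\,4^{(1-H(\theta))k}$. A Hamming ball of radius $j$ in $\{\pm1\}^k$ has at most $2^{H(\theta)k}$ points, so Lemma 2.5(ii) applies to at least half of all sign patterns. Write $\sigma:=\sigma_{j+1}(\zeta)$. Gaussian signs are independent of magnitudes, and $2\sigma\le\|\zeta\|_1$. Hence

$$E[h^2]\le E[\|\zeta\|_1^2]-E[\sigma\|\zeta\|_1].$$

The expected number of coordinates below $\theta/4$ in absolute value is at most $0.4\,\theta k$, so $E[\sigma]\ge0.15\,\theta^2k$. Both $\sigma$ and $\|\zeta\|_1$ are increasing in the independent magnitudes, and so are nonnegatively correlated. Using $E[\|\zeta\|_1]\ge1.5k$ and $E[\|\zeta\|_1^2]\le4k^2$, we get $E[h^2]\le(1-2\varepsilon)E[\|\zeta\|_1^2]$.

Assumption 2.4, applied to $h$ and to $\|\zeta\|_1$, now gives $1-\varepsilon\le(1+\varepsilon)(1-2\varepsilon)$, which is false. □

REMARK 2.8 (What is not settled). For fixed $\varepsilon\le1/144$, Propositions 2.3 and 2.7 agree up to a factor $\log^2r$ when $d\ge r$. When $d$ is much smaller than $r$, we have not determined whether the exponent of $r$ is exactly two. The power of the logarithm in (3) has not been optimized.

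## 3 Consequences for the design problem

A designer may care only about the minimizer. The dependence on $r$ and $d$ is the same for this weaker requirement, although our two bounds then differ in their dependence on the tolerance.

PROPOSITION 3.1 (Quality of the computed design).

(a) *Let $\mu$ be $\varepsilon$-accurate for $\mathcal F(d,r)$, with $\varepsilon<1$. In every problem with at most $r$ contacts and any $l\ge0$, a minimizer of $\mu[f(x,\cdot)]$ is optimal within the factor $(1+\varepsilon)/(1-\varepsilon)$. A design with an equilibrium in every scenario has one for every $\xi$.*

(b) *Let $r\ge2$, $d\ge4\log_2r$ and $r^{-2}\le\gamma\le c_5(\log r)^{-8}$. Suppose that, in every problem with at most $2r$ contacts, all minimizers of $\mu[f(x,\cdot)]$ are optimal within the factor $1+\gamma$. Then $N\gtrsim r(r+d)\,\gamma^{-1}(\log r)^{-10}$.*

Proof: The first claim in (a) is immediate. For the second, $\mu[f]<\infty$ implies $E[f]<\infty$, and a convex function that is finite almost everywhere is finite everywhere.

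For (b), take nonnegative $h_1,h_2\in\mathcal H_{r-1}$ with $E[h_i^2]=1$. Place the two structures (5) side by side, with volumes $x_1+x_2=1$. Then $f=h_1^2/x_1+h_2^2/x_2$, where $0/0:=0$, and the true optimal value is $4$.

If $\mu[h_i^2]=0$, some minimizer has $x_i=0$ and infinite expected compliance, which is excluded. The minimizer thus has $x_1/x_2=t:=(\mu[h_1^2]/\mu[h_2^2])^{1/2}$, and its expected compliance is $2+t+1/t$. Hence $t=1+O(\sqrt\gamma)$ for all such pairs. After a common rescaling of the weights, Assumption 2.4 holds with $\varepsilon$ equal to a constant multiple of $\sqrt\gamma$. Apply Proposition 2.6. □

So far the structure has been allowed to depend on the scenarios. For the accuracy bounds it is enough to let the design vary.

PROPOSITION 3.2 (One ground structure suffices). *Let $r\ge3$ and $0<\varepsilon\le1/2$. There is a ground structure with $r$ contacts, zero gaps and $O(r(r+d)\log(rd/\varepsilon))$ rank-one elements with the following property. Every scenario set that is $\varepsilon$-accurate for all its designs, with $l=0$ and $u_i=V$, satisfies Assumption 2.4 with $2\varepsilon$ in place of $\varepsilon$. There is also a plane truss ground structure with $r$ nodal contacts that has this property.*

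Proof: Let $h\in\mathcal H_{r-1}$ be nonnegative, with $\max_{|\xi|=1}h(\xi)=1$. Then $E[h^2]\ge1/2$. By John's theorem, applied to the lifted polytope,

$$h(\xi)=\max\{\xi^T(a+Aw)\mid Dw\le1\},$$

where all entries of $a,A,D$ lie in $[-1,1]$, $D$ has $r-1$ rows, and the feasible set has dimension less than $r$ and lies in $r\mathbb B$. Round the entries to $J=O(\log(rd/\delta))$ binary digits. By the dilation argument of Lemma 2.2, the resulting function $h'$ satisfies $|h-h'|\le\delta|\xi|$. Pad $w$ with unused coordinates so that $w\in\Re^r$.

The ground structure has displacements $p\in\Re^d$, which carry the load $\xi$, and $w\in\Re^r$, $s\in\Re^{r-1}$, $t\in\Re$. The contact conditions are $s\le0$ and $t\ge0$. We wish to impose

$$p=ta+Aw,\qquad s=Dw-t1.$$

Write each entry of $a,A,D$ as $\sum_{i=0}^Jb_i2^{-i}$, with digits $b_i\in\{0,\pm1\}$. For each digit, introduce a displacement $z$ that stands for the digit times the variable $v$ which the entry multiplies. Attach three elements to it, with quadratic forms $(z+v)^2$, $z^2$ and $(z-v)^2$. Add one element for the squared residual of each equation, written in the variables $z$, and one element $t^2$. None of this depends on $h$, and the number of elements is as stated.

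Give volume one to the element $t^2$. Give volume $M$ to the equations and to the elements of the correct digits, and zero to the rest. Since the gaps vanish, normalizing the total volume only multiplies $f$ by a constant.

If all residuals were forced to vanish, the compliance would be $(h'_+)^2$, as in (5). By Hoffman (1952), there is a constant $\Lambda$ such that a feasible displacement with residual norm $\varrho$ is within $\Lambda\varrho$ of a feasible one with no residual. For large $M$ it follows that

$$(h'_+)^2\le f\le\frac{(h'_+)^2}{1-\delta}+\frac{\Lambda^2|\xi|^2}{M-\Lambda^2/\delta}.$$

Thus some design has $|f-h^2|\lesssim\delta|\xi|^2$. Let $\delta$ be a small multiple of $\varepsilon/d$. Applying this to the absolute value of each coordinate, and summing, gives $\mu[|\xi|^2]\lesssim d$. For general $h$ we then obtain

$$|\Delta[h^2]|\le\varepsilon E[h^2]+O(\delta d)\le2\varepsilon E[h^2].$$

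For the last claim, regard the variables as vertical displacements of distinct nodes in the plane. A rank-one element is $bb^T$, where $b$ is a system of vertical forces, and $b$ can be balanced by reactions at two pinned nodes. Guevara Vasquez et al. (2011, Theorem 1) show that every symmetric positive semi-definite matrix whose columns are balanced force systems is the static response matrix of a plane spring network with the given terminals. Replace each element by such a network, with bar volumes proportional to the volume of the element. □

## 4 Two examples

Proposition 2.3 concerns compliance under a centred load. Without either restriction it fails, already for $d=r=1$. Fix any finite scenario set, and let $g>\max_\ell|\xi_\ell|$.

First take the squared displacement norm as the objective, as in the experiments of Christiansen et al. (2000). Consider one node with $K=\operatorname{diag}(1,\theta^2)$, load $(\xi,0)$ and contact condition $y_1-\theta y_2\le g$. In every scenario the contact is open and $y=(\xi_\ell,0)$. For general $\xi$, however,

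$$y_2=(\xi-g)_+/(2\theta).$$

As $\theta\to0$, the expectation $E[|y|^2]$ tends to infinity while the scenario average does not change.

Next keep the compliance, but let the load have a mean. A unit spring with contact condition $y\ge0$ and load $\xi-g$ has $f=(\xi-g)_+^2$. This vanishes in every scenario and has positive expectation.

In both cases no finite scenario set has a bounded relative error over all structures. What excludes such behaviour in our setting is inequality (2), which prevents the objective from being concentrated on rare loads.
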